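# Convergence of Recursive Q-Learning by Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursion lets a finite model describe an environment with infinitely many states. Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak introduced *Recursive Q-learning* for such environments and showed that it converges on proper single-exit recursive Markov decision processes. We give a short proof of their theorem whose only nonelementary ingredient is martingale convergence. The upper and lower limits of the learned values satisfy opposite Bellman inequalities, and a telescoping sum forces both to equal the optimal value. The same argument, with the rewards set to zero, shows that the learned values are bounded. No contraction or stochastic approximation theorem is needed, and the fixed-point theorem on which the original proof rests follows as a by-product.

## 1 Introduction

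Q-learning [16] estimates the optimal values of a Markov decision process (MDP) by repeatedly averaging sampled one-step predictions. A *recursive* MDP (RMDP) [6] consists of finitely many MDPs that can call each other, so its states carry an unbounded stack. Hahn et al. [9] extended Q-learning to this model. Their main theorem is that a finite table suffices to learn the optimal values when each component has one exit and every strategy terminates in finite expected time.

The difficulty is that the prediction for a call is the *sum* of two estimates, one for the callee and one for the rest of the caller. An update can therefore amplify the error.

**Example 1 (Nested Interrupts).** Consider a simplified form of the interrupt routine in [9]. With probability $0.3$ it calls itself twice in succession, and otherwise it returns. Its expected running time is finite. Let all rewards be $0$ and all current estimates be $c>0$. An update with learning rate $\alpha$ between the two calls produces $(1-\alpha)c+2\alpha c>c$. This transition is deterministic, so even the expected update increases the maximum error.

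**Existing Proofs.** Hahn et al. [9] first show that the optimality equations have a unique solution, by composing strategies and analyzing matrix series. They then appeal to stochastic approximation [16, 3], leaving its application to the recursive update to the reader. Their earlier analysis of branching MDPs [8] assumes positive costs and independently selected updates.

The most direct complete route we know adapts the classical treatment of transient MDPs [2, 7], recently used for reachability in [5]. One shows that the worst-case expected termination time is finite, weights the maximum norm by it to obtain a contraction, and identifies the fixed point with the optimal value. One then needs two theorems of Tsitsiklis [15], which prove boundedness by repeated rescaling and convergence by induction over shrinking boxes. The elementary proof of Regehr and Ayoub [14] builds an auxiliary action-replay MDP instead, and covers discounted MDPs without recursion.

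**Convergence by Comparison.** Our proof has two ingredients.

- **Comparison.** For the Bellman operator $F$, a vector with $x\le Fx$ lies below the optimal value, and a vector with $x\ge Fx$ lies above it.
- **Averaging.** The upper limit of a running average is at most the expectation of the upper limit of its targets.

Using them once gives boundedness, and using them again gives convergence. We need no weighted norm, no termination bound that is uniform over strategies, no auxiliary replay process, and no prior knowledge that $F$ has a fixed point.

The individual devices have precedents. Squeezing upper and lower limits by a comparison principle is the method of Barles and Souganidis [1] for monotone numerical schemes. Lower limits of Q-values also appear in [8], and [15] exploits monotonicity for nonexpansive operators, assuming bounded iterates. Our comparison proof is the usual verification argument [13], with a potential that is additive over the stack as in [4, 12]. Rescaling to make rewards negligible is familiar from [15, 10, 3]. Reducing the noise to transition frequencies appears in [16, 14, 17], and absorbing it into the tail of a series is standard [11]. Our contribution is to combine these ideas so that the same two short statements give boundedness, convergence, and the fixed point.

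**Overview.** Section 2 defines the model, and Section 3 states the results. Appendices A and B contain the entire proof of the main theorem. Appendix C discusses the learning-rate hypothesis. Appendix D, which is independent of the rest, covers the companion observation of [9] on deterministic multi-exit RMDPs.

## 2 Recursive Markov Decision Processes

An RMDP $M$ consists of finitely many *components*. Each has finitely many *nodes*, including disjoint sets of *entries* and *exits*, and finitely many *boxes*. Each box $b$ is mapped to a component. It has a *call port* $(b,en)$ for every entry $en$ of that component and a *return port* $(b,ex)$ for every exit $ex$. Nodes and ports are called *vertices*.

Let $S$ be the set of non-exit nodes and return ports. Each $s\in S$ has a finite nonempty action set $A(s)$. An action $a\in A(s)$ has a reward $r(s,a)\in\mathbb R$ and a distribution $p(\cdot\mid s,a)$ on the non-entry nodes and call ports of the same component.

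A *state* $(\kappa,q)$ consists of a stack $\kappa$ of pending boxes and a vertex $q$. There are three kinds of moves.

1. A *decision* $a\in A(s)$ at $(\kappa,s)$ earns $r(s,a)$ and leads to $(\kappa,q)$ with probability $p(q\mid s,a)$.
2. A *call* leads from $(\kappa,(b,en))$ to $(\kappa b,en)$ and earns nothing.
3. A *return* leads from $(\kappa b,ex)$ to $(\kappa,(b,ex))$ and earns nothing.

A run terminates when it reaches an exit with the empty stack. Strategies may be randomized and may depend on the whole history. A strategy is *stackless* if it always plays the same action at the same vertex.

**Assumption 1 (Properness).** From every state and under every strategy, the expected number of moves before termination is finite.

Under this assumption, the expected total reward $\mathrm{ETotal}_\sigma(z)$ of a strategy $\sigma$ from a state $z$ is well defined. Put $\mathrm{ETotal}(z)=\sup_\sigma \mathrm{ETotal}_\sigma(z)$. The *optimal values* are

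$$
V^*(s)=\mathrm{ETotal}(\emptyset,s),\qquad
Q^*(s,a)=r(s,a)+\sum_q p(q\mid s,a)\,\mathrm{ETotal}(\emptyset,q).
$$

**Single-Exit RMDPs.** An RMDP is *1-exit* if each component has exactly one exit. Each box $b$ then has a single return port $\hat b$. We record the work remaining at a vertex as a word over $S$:

$$
w(q)=\begin{cases}
q & q\in S,\\
en\;\hat b & q=(b,en)\text{ is a call port},\\
\text{the empty word} & q\text{ is an exit}.
\end{cases}
$$

For a state $z=(b_1\cdots b_k,q)$, put $w(z)=w(q)\,\hat b_k\cdots\hat b_1$. Calls and returns leave this word unchanged. A decision at $s$ with outcome $q$ replaces its first letter $s$ by $w(q)$. The run terminates exactly when the word is empty.

For $x\in\mathbb R^S$, let $x[W]$ be the sum of $x$ over the letters of a word $W$, counted with multiplicity. We abbreviate $x[w(q)]$ to $x[q]$ and $x[w(z)]$ to $x[z]$. Inequalities, absolute values, and limits of vectors are taken coordinatewise.

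## 3 Convergence for Proper 1-Exit RMDPs

Throughout this section, $M$ is a 1-exit RMDP satisfying Assumption 1. Define

$$
(Hx)(s,a)=r(s,a)+\sum_q p(q\mid s,a)\,x[q],\qquad
(Fx)(s)=\max_{a\in A(s)}(Hx)(s,a).
$$

The system $x=Fx$ is the optimality system of [9], after substituting $x(b,en)=x(en)+x(\hat b)$ at call ports and $0$ at exits. A stackless strategy is *greedy for $x$* if its action at each $s$ attains the maximum in $(Fx)(s)$.

**Theorem 1 (Comparison).** *Let $x\in\mathbb R^S$ and let $z$ be a state.*

*(a) If $x\ge Fx$, then $x[z]\ge \mathrm{ETotal}_\sigma(z)$ for every strategy $\sigma$. In particular, $x\ge V^*$.*

*(b) If $x\le Fx$, then $x[z]\le \mathrm{ETotal}_\sigma(z)$ for every $\sigma$ that is greedy for $x$. In particular, $x\le V^*$.*

The next two theorems are due to Hahn et al. [9]. They derive the second from the first, while we obtain both from one argument.

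**Theorem 2 (Unique Fixed Point).** *The equation $x=Fx$ has exactly one solution, namely $V^*$. Every stackless strategy that is greedy for $V^*$ is optimal from every state.*

**The Algorithm.** Recursive Q-learning starts from an arbitrary real table $Q_0$. Write $V_t(s)=\max_a Q_t(s,a)$. At time $t$ it visits a pair $(s_t,a_t)$, chooses a learning rate $\alpha_t\ge0$, and observes a successor vertex $q_t$. Let $\alpha_t(s,a)$ equal $\alpha_t$ at the visited pair and $0$ at all others. The update is

$$
Q_{t+1}(s,a)=\bigl(1-\alpha_t(s,a)\bigr)Q_t(s,a)+\alpha_t(s,a)\bigl(r(s,a)+V_t[q_t]\bigr).\tag{1}
$$

The three cases in the definition of $w(q)$ give the three branches of Algorithm 2 in [9].

Let $\mathcal F_t$ be the history just before $q_t$ is revealed, including $s_t$, $a_t$, and $\alpha_t$. Given $\mathcal F_t$, the vertex $q_t$ has law $p(\cdot\mid s_t,a_t)$. The visited pairs and the rates may depend on the past in any way. In particular, the samples may come from successive trajectories of $M$.

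**Assumption 2 (Learning Rates).** Almost surely, every pair $(s,a)$ satisfies $\sum_t\alpha_t(s,a)=\infty$ and $\sum_t\alpha_t(s,a)^2<\infty$.

Thus every pair is visited infinitely often, and the two sums in [9] are taken over the visits to each pair, as in [16]. Appendix C shows that the divergence condition has to be read this way.

**Theorem 3 (Convergence).** *Under Assumptions 1 and 2, $Q_t\to Q^*$ almost surely.*

Since there are finitely many pairs, it follows that almost surely, for all large $t$, the actions maximizing $Q_t$ also maximize $Q^*$ and so form optimal stackless strategies.

## 4 Conclusion

Calls prevent the recursive Bellman operator from being nonexpansive in the maximum norm, but they preserve monotonicity. We have shown that monotonicity and finite expected termination time suffice for a direct proof that Recursive Q-learning converges. Recursion enters through one observation: a word of length $\ell$ takes at least $\ell$ decisions to erase.

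## A Proof of Theorem 1

Run $\sigma$ from $z$, and let $\tau$ be the number of decisions made. Assumption 1 gives $\mathbb E\tau<\infty$. Let $W_n$ be the word after $n$ decisions and $R_n$ the reward of the next decision. For $n\ge\tau$, take $W_n$ empty and $R_n=0$.

Given the history up to the choice of the next action $a$, made at the first letter $s$ of $W_n$, the conditional expectation of

$$
R_n+x[W_{n+1}]-x[W_n]
$$

is $(Hx)(s,a)-x(s)$. This is at most $0$ in case (a). In case (b) it equals $(Fx)(s)-x(s)\ge0$. After termination the displayed quantity vanishes. Summing over $n<N$ shows that

$$
\mathbb E\sum_{n<N}R_n+\mathbb E\,x[W_N]-x[z]\tag{2}
$$

is at most $0$ in case (a) and at least $0$ in case (b).

A decision shortens the word by at most one letter, so $W_N$ has at most $(\tau-N)^+$ letters. Hence $|x[W_N]|\le\|x\|_\infty(\tau-N)^+$. Also, $\sum_n|R_n|\le\tau\max|r|$. By dominated convergence, (2) tends to $\mathrm{ETotal}_\sigma(z)-x[z]$, which proves both claims. ∎

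## B Proof of Theorems 2 and 3

We use the following form of martingale convergence [18, §12.13]. If the variables $D_t$ are bounded and $\mathcal F_{t+1}$-measurable, and $\mathbb E[D_t\mid\mathcal F_t]=0$, then $\sum_tD_t$ converges almost surely on the event $\sum_t\mathbb E[D_t^2\mid\mathcal F_t]<\infty$.

It implies that, almost surely, the finitely many series

$$
\sum_t\alpha_t(s,a)\bigl(\mathbf 1\{q_t=q\}-p(q\mid s,a)\bigr)\tag{3}
$$

all converge. Indeed, replacing $\alpha_t(s,a)$ by $\min\{\alpha_t(s,a),1\}$ changes only finitely many terms and gives bounded martingale differences with conditional variances at most $\alpha_t(s,a)^2$.

Fix an outcome on which Assumption 2 holds and all the series (3) converge. The rest of the convergence proof concerns this one outcome. In particular, the functions in the next lemma may depend on the entire run.

**Lemma 1 (Averaging).** *Fix $(s,a)$ and write $\beta_t=\alpha_t(s,a)$. Let $g_t$ and $g$ be real functions on the vertices with $\limsup_t g_t\le g$. If a real sequence satisfies*

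$$
u_{t+1}\le(1-\beta_t)u_t+\beta_t\,g_t(q_t)
$$

*for all large $t$, then $\limsup_t u_t\le\sum_q p(q\mid s,a)\,g(q)$.*

*Proof.* Let $c=\sum_qp(q\mid s,a)g(q)$. The series $\sum_k\beta_k(g(q_k)-c)$ is a linear combination of the series (3), so its tails $\rho_t=\sum_{k\ge t}\beta_k(g(q_k)-c)$ tend to $0$.

Fix $\varepsilon>0$ and put $d_t=u_t+\rho_t-c-2\varepsilon$. For all $t$ from some $T$ on, the assumed inequality holds, and $\beta_t\le1$, $g_t\le g+\varepsilon$, and $\rho_t\le\varepsilon$. Using $\rho_{t+1}=\rho_t-\beta_t(g(q_t)-c)$, we get

$$
d_{t+1}\le(1-\beta_t)d_t+\beta_t\bigl(g_t(q_t)-g(q_t)+\rho_t-2\varepsilon\bigr)\le(1-\beta_t)d_t.
$$

Thus $d_t\le d_T\prod_{T\le k<t}(1-\beta_k)$, and the product tends to $0$ because $\sum_k\beta_k=\infty$. Hence $\limsup_t u_t\le c+2\varepsilon$ for every $\varepsilon>0$. ∎

*Proof of Theorem 3.*

**Boundedness.** Suppose that $(V_t)$ is unbounded. Put

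$$
L_t=\max\{1,\|V_0\|_\infty,\dots,\|V_t\|_\infty\},\qquad
y=\limsup_t\,|V_t|/L_t\in[0,1]^S.
$$

Then $L_t\to\infty$, and $\|V_t\|_\infty=L_t$ infinitely often. As $S$ is finite, some coordinate of $y$ equals $1$.

Fix $(s,a)$ and write $\beta_t=\alpha_t(s,a)$. Since $L_{t+1}\ge L_t$, and $\beta_t\le1$ for large $t$, equation (1) eventually gives

$$
\frac{|Q_{t+1}(s,a)|}{L_{t+1}}\le(1-\beta_t)\frac{|Q_t(s,a)|}{L_t}+\beta_t\,\frac{|r(s,a)|+|V_t|[q_t]}{L_t}.
$$

Lemma 1 with $g(q)=y[q]$ yields $\limsup_t|Q_t(s,a)|/L_t\le\sum_qp(q\mid s,a)\,y[q]$. Because $|V_t(s)|\le\max_a|Q_t(s,a)|$, we obtain

$$
y(s)\le\max_a\sum_qp(q\mid s,a)\,y[q]\qquad\text{for all }s\in S.
$$

This is the hypothesis of Theorem 1(b) for $M$ with all rewards set to zero. That RMDP is proper and has optimal value $0$. So $y\le0$, a contradiction.

**Convergence.** The vectors $\underline x=\liminf_tV_t$ and $\overline x=\limsup_tV_t$ are therefore finite. Apply Lemma 1 to (1) with $g(q)=r(s,a)+\overline x[q]$, and to the negative of (1) with $g(q)=-r(s,a)-\underline x[q]$. This gives

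$$
H\underline x\le\liminf_tQ_t\le\limsup_tQ_t\le H\overline x.\tag{4}
$$

Over a finite set of actions, $\limsup\max=\max\limsup$ and $\liminf\max\ge\max\liminf$. So (4) implies $\overline x\le F\overline x$ and $\underline x\ge F\underline x$. By Theorem 1,

$$
\overline x\le V^*\le\underline x.
$$

Since $\underline x\le\overline x$, all three vectors coincide. Consequently $V^*=FV^*$, and (4) gives $Q_t\to HV^*$. Both parts of Theorem 1 now apply to $V^*$ and show that $V^*[q]=\mathrm{ETotal}(\emptyset,q)$ for every vertex $q$. Hence $HV^*=Q^*$. ∎

*Proof of Theorem 2.* Assumption 2 can always be met: cycle through the pairs, sample successors independently, and use rate $1/k$ in the $k$-th cycle. The preceding proof therefore shows that $V^*$ is finite and $V^*=FV^*$.

Now let $x$ be any fixed point and let $\sigma$ be greedy for $x$. Theorem 1 gives

$$
\mathrm{ETotal}(z)\le x[z]\le\mathrm{ETotal}_\sigma(z)\le\mathrm{ETotal}(z)
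$$

for every state $z$. So $x=V^*$ and $\sigma$ is optimal. ∎

## C Discussion on Learning Rates

Divergence of the global sum $\sum_t\alpha_t$, together with infinitely many visits to each pair, is insufficient even without recursion. Take one entry $s$ with two actions $a$ and $a'$, both leading to the exit with reward $0$. Use rate $1/n$ in the $n$-th update, and play $a$ exactly when $n=k^2$ for some $k\ge2$. If $Q_0(s,a)=1$, then

$$
Q_t(s,a)\to\prod_{k\ge2}(1-k^{-2})=\tfrac12\ne Q^*(s,a).
$$

The divergence condition must therefore be imposed on each pair, as in Assumption 2.

## D Deterministic Multi-Exit RMDPs

Hahn et al. [9] also observe that their general algorithm, with learning rate $1$, converges on deterministic proper RMDPs because correct values propagate backwards. For completeness we spell out that argument. We claim no simplification here.

The table now has entries $Q(s,v,a)$, where $v$ assigns a payoff to each exit of the component of $s$. Put $V(s,v)=\max_aQ(s,v,a)$. If $a$ leads from $s$ to $q$, an update overwrites $Q(s,v,a)$ with

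$$
r(s,a)+\begin{cases}
V(q,v)&q\in S,\\
v(q)&q\text{ is an exit},\\
V(en,u-m\mathbf 1)+m&q=(b,en),
\end{cases}
$$

where $u(ex)=V((b,ex),v)$ and $m=\min_{ex}u(ex)$. Let $V^*(s,v)$ and $Q^*(s,v,a)$ be the optimal values from $(\emptyset,s)$ when terminating at $ex$ pays an additional $v(ex)$.

**Theorem 4 (Deterministic Case).** *Let $M$ be deterministic and proper. If the algorithm uses a finite table and updates every entry infinitely often with rate $1$, then eventually $Q=Q^*$ on that table.*

*Proof.* An infinite run would define a nonterminating strategy. By König's lemma, the runs from $(\emptyset,s)$ therefore have a maximum length $h(s)$. We show by induction on $h(s)$ that all entries at $s$ are correct from some time on. As the table is finite, we may wait until this holds at all vertices of smaller $h$.

Consider a later update at $s$. If $q$ is an exit, the update is correct. If $q\in S$, it is correct because $h(q)<h(s)$.

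If $q=(b,en)$, then $h(en)<h(s)$. Every run from $en$ ends at an exit, so $V(en,u-m\mathbf 1)+m=V^*(en,u)$. This number depends on $u(ex)$ only for exits $ex$ at which a run from $(\emptyset,en)$ can terminate. For those exits $h((b,ex))<h(s)$, so $u(ex)=V^*((b,ex),v)$, and the update is again correct. Every entry at $s$ is eventually updated, which completes the induction. ∎

The visiting condition must refer to table entries and not merely to vertices and actions. Let a box $b$ call a component with transitions $e_1\to x_1$ and $e_2\to x_2$ from its entries to its exits. Let the caller move from its entry to $(b,e_2)$, from $(b,x_2)$ to $(b,e_1)$, and from $(b,x_1)$ to its exit. The move from $(b,x_2)$ has reward $-1$, and all other rewards and all initial estimates are $0$. In episode $k=0,1,\dots$, the update at $(b,x_2)$ reads the still unwritten entry for $e_1$ with payoff vector $(k,0)$, and changes the estimate from $-k$ to $-k-1$. Every vertex is visited in every episode, yet this estimate diverges.
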